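\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}

\title{Hard Margin Gaussian Support Vector Machines For Functional Data:\\
A Cover--Hart Bound With Projection, None Without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Support Vector Machine (SVM) with a Gaussian kernel can separate any sample of distinct curves, but margin bounds say little about the resulting classifier when the classes touch or overlap. We study this hard margin SVM with a fixed bandwidth. Suppose first that the curves are projected on $d$ basis functions and that the projection has a density. We prove that the expected error and the proportion of support vectors are then asymptotically at most $\kappa_d$ times the Bayes error of the projected problem, where $\kappa_d$ depends on $d$ only. In particular, the SVM is consistent on every such problem that is free of noise, whatever the shape of the classes. For bounded densities with compact support we obtain an oracle inequality. It shows that the SVM attains, without any tuning, the minimax rate for noise-free labels given by the sign of a H\"older function under a margin condition. The projection cannot be dropped. We construct a noise-free, linearly separable problem on which every projected SVM is consistent, while the expected error of the SVM on the raw curves tends to one along a subsequence.
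\end{abstract}

\noindent\textbf{Keywords:} Functional Data Analysis, Support Vector Machine, Hard Margin, Interpolation, Consistency

\section{Introduction}

Spectra, speech frames and many other observations are curves, and are naturally modelled as elements of an infinite dimensional Hilbert space. In such a space a finite sample can usually be separated without error. The Support Vector Machine (SVM) is therefore available in its original hard margin form \cite{BGV}, which has no regularization constant to choose. Rossi and Villa \cite{RV} mention this possibility and set it aside because of the danger of overfitting. They project the curves on $d$ basis functions, apply a soft margin SVM with a universal kernel such as the Gaussian one, and prove that a validated version of this procedure is consistent.

Their work leaves two questions. The first is whether the soft margin is needed when the Bayes error is small or zero, a situation which is common for curves \cite{DH,BCT}. The second is what the projection contributes, since the Gaussian kernel was later shown to be universal on compact sets of raw curves as well \cite{CS}. Margin theory does not answer either question. The margin tends to zero as soon as the classes touch, and with label noise it is nearly exponentially small in the sample size \cite{BMM}.

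In this paper we address both questions for the hard margin SVM with a Gaussian kernel of fixed bandwidth.
\begin{enumerate}
\item If the $d$-dimensional projection has a density, the expected error and the proportion of support vectors are asymptotically at most a multiple of its Bayes error (Theorem \ref{th:cover}). The multiple is large, but it depends on $d$ only. This is an analogue for the SVM of the bound of Cover and Hart for the nearest neighbor rule \cite{CH}. It gives consistency on all noise-free problems with a density.
\item If the density is bounded and compactly supported, the SVM competes with polynomial classifiers of every degree (Theorem \ref{th:oracle}). As a result it is minimax optimal on a scale of smooth noise-free problems (Corollary \ref{cor:minimax}).
\item Without the projection, the expected error can approach one on a noise-free problem, all of whose projections satisfy the hypothesis of the first result (Theorem \ref{th:raw}).
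\end{enumerate}

The paper is organized as follows. Section \ref{sec:svm} defines the classifiers and reviews what is known about them. Section \ref{sec:proj} contains the results on projected data and Section \ref{sec:raw} the result on raw data. Section \ref{sec:appl} gives two applications. The proofs are collected in Appendix \ref{app}.

\section{Hard margin SVM for functional data}\label{sec:svm}

\subsection{Functional data and kernels}

Let $\mathcal X$ be a separable infinite dimensional Hilbert space with a Hilbert basis $\{\Psi_j\}_{j\ge1}$. We observe i.i.d.\ copies $(x_1,y_1),\dots,(x_N,y_N)$ of a pair $(X,Y)$ with values in $\mathcal X\times\{-1,1\}$. Let $P_d$ be the orthogonal projection on the span $V_d$ of $\Psi_1,\dots,\Psi_d$. We identify $V_d$ with $\R^d$ and write $X^{(d)}=P_dX$. Densities are taken with respect to the Lebesgue measure.

For a fixed $\sigma>0$, we consider the projected kernels of \cite{RV} and the raw kernel,
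\[
K_d(u,v)=e^{-\sigma\|P_d(u-v)\|^2},\qquad K_\infty(u,v)=e^{-\sigma\|u-v\|^2}.
\]
The error of a real function $f$ is $Lf=\Prob(Yf(X)\le0)$. The Bayes error of the pair $(X^{(d)},Y)$ is denoted $L_d^*$.

\subsection{The hard margin problem}

Let $K$ be one of these kernels and $\mathcal H$ its reproducing kernel Hilbert space. The hard margin SVM is the function $f=w+b$ that solves
\[
(P_0)\qquad \min_{w\in\mathcal H,\ b\in\R}\ \tfrac12\|w\|_{\mathcal H}^2\quad\text{subject to}\quad y_i(w(x_i)+b)\ge1,\quad 1\le i\le N.
\]
If all the labels are equal, we take for $f$ the constant equal to their common value. Gaussian Gram matrices of distinct points are invertible. Hence, if the (projected) inputs are distinct, the solution exists, is unique, and has a unique expansion
\begin{equation}\label{eq:kkt}
f=b+\sum_{i=1}^N\alpha_iy_iK(x_i,\cdot),\qquad \alpha_i\ge0,\qquad f(x_i)=y_i\ \text{ whenever }\alpha_i>0 .
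\end{equation}
The points with $\alpha_i>0$ are the support vectors. For the kernel $K_d$, $1\le d\le\infty$, we denote the solution by $f_N^{(d)}$ and the number of support vectors by $S_N^{(d)}$. Removing a point with $\alpha_i=0$ does not change the solution. This gives the classical leave-one-out bound \cite{Vapnik}
\begin{equation}\label{eq:loo}
\E\,Lf_N^{(d)}\le\frac{\E\,S_{N+1}^{(d)}}{N+1}.
\end{equation}

\subsection{What is known without regularization}

The closest result we know is due to Steinwart \cite{St01}. The hard margin SVM with a universal kernel is consistent on noise-free problems whose classes are compact and lie at a positive distance from each other. Outside this case, the consistency theorems \cite{St02,RV}, the learning rates \cite{SS,HS} and the asymptotics of the number of support vectors \cite{St03} concern regularized machines. The same holds for the fast rates obtained in \cite{WI} for perfectly classifiable curves.

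The literature on interpolating predictors mostly deals with other settings. Linear interpolation and linear maximal margin classifiers can be nearly optimal in high dimension \cite{BLLT,CL}, where every observation may be a support vector \cite{HMX}. In fixed dimension, kernel interpolation of noisy responses is inconsistent for the Laplace kernel \cite{RZ}, and the spectral analysis of \cite{Mal} predicts an unbounded quadratic risk for the Gaussian kernel. The authors of \cite{Mal} call overfitting \emph{tempered} when the limiting risk is suboptimal but remains controlled by the noise level. Such behavior has been proved for univariate ReLU classifiers \cite{KYS}. We know of no earlier bound of this type for $(P_0)$ with a Gaussian kernel in fixed dimension, nor of a proof of its consistency for general noise-free classes that touch.

\section{Consistency of the projected SVM}\label{sec:proj}

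\subsection{A bound in terms of the Bayes error}

Our first result assumes nothing about the labels, the support or the moments of the distribution.

\begin{theorem}\label{th:cover}
Let $d\ge1$ and $\sigma>0$ be fixed, and assume that $X^{(d)}$ has a density. With $\kappa_d=50\,(123\,d)^d$,
\[
\limsup_{N\to\infty}\frac{S_N^{(d)}}N\le\kappa_dL_d^*\quad\text{almost surely},\qquad\text{and}\qquad
\limsup_{N\to\infty}\E\,Lf_N^{(d)}\le\kappa_dL_d^* .
\]
In particular, if $L_d^*=0$, the hard margin SVM is consistent and has $o(N)$ support vectors.
\end{theorem}

The error is always at least $L_d^*$. By \eqref{eq:loo}, the expected error and the expected proportion of support vectors therefore both have the order of the Bayes error, for fixed $d$. We have not tried to optimize $\kappa_d$.

\subsection{A finite sample bound}

For an integer $D$, let
\[
L_{d,D}=\inf\big\{\Prob\big(Yp(X^{(d)})\le0\big):\ p\text{ a polynomial of degree at most }D\big\}.
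\]

\begin{theorem}\label{th:oracle}
Assume that $X^{(d)}$ takes its values in $[-A,A]^d$ and has a density bounded by $B$. There is a constant $C$, depending only on $d,\sigma,A$ and $B$, such that for all $N\ge3$ and all integers $D$ with $\log N\le D\le N$,
\[
\max\Big\{\E\,Lf_N^{(d)},\ \frac{\E\,S_N^{(d)}}N\Big\}\le C\Big(\frac{\log N}{\log D}\Big)^{d}\Big(L_{d,D}+\frac{D^d}N\Big).
\]
\end{theorem}

The term $D^d$ is the order of the dimension of the polynomials of degree $D$. The first factor is bounded when $D$ is a power of $N$. The SVM thus balances approximation and complexity as if the degree had been selected from the data, although $(P_0)$ contains no such parameter.

Both theorems are proved in Appendix \ref{app} from a single estimate, which uses neither the margin nor $\|w\|_{\mathcal H}$. Fix a polynomial classifier $p$ and call bad the observations that it misclassifies. If a polynomial $q$ vanishes at the bad points, then $pq^2$ has the sign of the label at the other points and ignores the bad ones. Testing \eqref{eq:kkt} against a function of this form isolates the multipliers of the good points, with no cancellation. Their sum is then controlled by the oscillation of $f$ on any small grid. It follows that $f$ is very close to a space of small dimension, and that the set where it is close to $\pm1$ is too thin to contain many observations.

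The polynomial $q$ plays the role of the error locator in the decoder of Welch and Berlekamp \cite{WB}. Testing a positive measure against a square is the classical way of bounding from below the number of nodes of a cubature formula \cite{Stroud}.

\section{The case of raw functional data}\label{sec:raw}

One might expect Theorem \ref{th:cover} to extend to $d=\infty$, at least for noise-free problems. It does not.

\begin{theorem}\label{th:raw}
For every $\sigma>0$ and every Hilbert basis, there is a pair $(X,Y)$ such that
\begin{enumerate}
\item $X$ takes its values in a compact subset of $\mathcal X$, and $X^{(d)}$ has a density for every $d$;
\item $Y=\sign\langle X,\Psi_1\rangle$ almost surely;
\item $\displaystyle\limsup_{N\to\infty}\E\,Lf_N^{(\infty)}=1$.
\end{enumerate}
For this pair, $\E\,Lf_N^{(d)}\to0$ for every finite $d$.
\end{theorem}

The last assertion follows from Theorem \ref{th:cover}, since $L_d^*=0$ for all $d$. The construction is given in Appendix \ref{app:raw}. Two rare and very close observations with opposite labels force a steep slope in a direction in which the other curves vary only slightly. This slope pushes the ordinary curves to the wrong side. The SVM then corrects each training curve through coordinates specific to that curve, and the correction does not carry over to new curves. That many small coordinates act as a ridge penalty is familiar from the study of benign overfitting \cite{BLLT}. Here the same effect reverses the predictions.

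\begin{remark}
The raw kernel is universal on the compact set of Theorem \ref{th:raw} \cite{CS}. Universality alone therefore does not make the hard margin SVM consistent on noise-free problems, and the positive distance assumed in \cite{St01} cannot simply be removed.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Smooth noise-free problems}

For $\beta,\gamma,M>0$, let $\mathcal P(\beta,\gamma,M)$ be the set of distributions with the following properties. The vector $X^{(d)}$ has a density bounded by $M$ and supported in $[-1,1]^d$. The label is $Y=\sign g(X^{(d)})$, for a function $g$ whose H\"older norm of order $\beta$ on $[-1,1]^d$ is at most $M$. Finally, $\Prob(|g(X^{(d)})|\le t)\le Mt^\gamma$ for all $t>0$.

\begin{corollary}\label{cor:minimax}
For all fixed $d,\sigma,\beta,\gamma$ and $M$, there is a constant $C$ such that
\[
\sup_{\mathcal P(\beta,\gamma,M)}\E\,Lf_N^{(d)}\le C\,N^{-\beta\gamma/(\beta\gamma+d)} .
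\]
If $M$ exceeds a constant depending on $d$ and $\beta$, no learning rule has a worst case error of smaller order on this class.
\end{corollary}

The same classifier, with any fixed bandwidth, is thus optimal for all $\beta$ and $\gamma$, with no logarithmic loss. If the label is the sign of a fixed polynomial and the density is as in Theorem \ref{th:oracle}, the choice $D=\lceil\log N\rceil$ gives an error $O((\log N)^{2d}/N)$.

\subsection{Choosing the projection}

As in \cite{BBW,RV}, one can train on $l_N$ observations and select $d\le d_N$ by minimizing the error on the other $N-l_N$. Assume that every $X^{(d)}$ has a density, that $l_N\to\infty$ and $d_N\to\infty$, and that $\log d_N=o(N-l_N)$. By Hoeffding's inequality, the selected classifier $\hat f_N$ satisfies
\[
\E\,L\hat f_N\le\min_{d\le d_N}\E\,Lf^{(d)}_{l_N}+O\Big(\sqrt{\log(2d_N)/(N-l_N)}\Big).
\]
Theorem \ref{th:cover} then gives $\limsup_N\E\,L\hat f_N\le\inf_d\kappa_dL_d^*$. In particular, the procedure is consistent whenever the label is determined by finitely many coordinates, whose number need not be known.

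\section{Conclusion}

When the projected data have a density, the hard margin Gaussian SVM has an asymptotic error at most proportional to their Bayes error. It is consistent in the absence of noise, and rate optimal on the smooth noise-free classes of Section \ref{sec:appl}. On raw curves it can misclassify almost every new observation of a noise-free problem. The projection proposed in \cite{RV} therefore provides a guarantee that the universality of the kernel does not.

Three points remain open. We do not know the best order of $\kappa_d$, nor whether the density assumption can be removed in finite dimension. We have also not determined the limiting error when $L_d^*>0$.

\appendix
\section{Proofs}\label{app}

In Sections \ref{app:tools} to \ref{app:end}, $d$ is fixed and we write $X$ for $\sqrt\sigma X^{(d)}$. The kernel becomes $K(x,x')=e^{-|x-x'|^2}$ on $\R^d$. We denote by $\varrho$ the density of $X$, and by $\nu(r)=\binom{r+d}d$ the dimension of the space of polynomials of degree at most $r$.

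\subsection{Tools}\label{app:tools}

We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $W\subset\R^d$ is a convex body and $g\ne0$ is a polynomial of degree at most $r$, with $r\ge1$, then for all $\epsilon>0$
\begin{equation}\label{eq:remez}
\vol\{u\in W:\ |g(u)|\le\epsilon^r\sup\nolimits_W|g|\}\le4d\,\epsilon\vol(W).
\end{equation}
We also use a standard consequence of the expansion in products of Chebyshev polynomials. If $g$ has degree at most $r$ and $|g|\le1$ on $[-1,1]^d$, the absolute values of its coefficients sum to at most $C_d^r$. In particular $|g(u)|\le C_d^r(1+|u|)^r$ on $\R^d$.

The first lemma is the symmetrization argument of Vapnik and Chervonenkis with a large ghost sample (see \cite[Chapter 12]{DGL}).

\begin{lemma}\label{lem:vc}
Let $\mathcal C$ be a class of sets that induces at most $(m+1)^V$ subsets on any $m$ points. Consider an i.i.d.\ sample of size $n\le N$, where $N\ge2$. With probability at least $1-2N^{-V}$, every set of $\mathcal C$ with probability at most $1/(2N^2)$ contains fewer than $4V$ sample points.
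\end{lemma}

\begin{proof}
Draw $N^2$ further points. If some set violates the conclusion, then with conditional probability at least $1/2$ it contains none of them. Now condition on the unordered pooled sample. The class has at most $(N+N^2+1)^V\le N^{3V}$ traces on it. A trace with at least $4V$ points lies entirely within the first $n$ positions with probability at most $(n/(n+N^2))^{4V}\le N^{-4V}$. A union bound concludes the proof.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $f=b+\sum_{i\le N}a_iK(x_i,\cdot)$, let $I$ be a closed interval, and let $E=\{x\in[-A,A]^d:f(x)\in I\}$. Let $h>0$ and let $s\ge1$ be an integer. If
\[
\vol(E)>2N\,s\,\nu(s)\,h\,(2A)^{d-1},
\]
there is a point $t$ such that $t+hk\in E$ for all $k\in\mathbb N^d$ with $|k|_1\le s$, including $k=0$.
\end{lemma}

\begin{proof}
On a line parallel to an axis, with parameter $\lambda$, the derivative of $f$ has the form $e^{-\lambda^2}\sum_ic_i(\mu_i-2\lambda)e^{\mu_i\lambda}$. Such a function vanishes identically or has at most $2N-1$ real zeros \cite[Part V, Problem 75]{PS}. So $E$ meets the line in at most $2N$ intervals. For each coordinate vector $e_j$, it follows that
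\[
\vol\{x\in E:\ x+he_j\notin E\}\le2Nh(2A)^{d-1}.
\]
Following a lattice path from $0$ to $k$, the volume of $\{x\in E:x+hk\notin E\}$ is at most $s$ times this bound. It remains to sum over the $\nu(s)$ values of $k$.
\end{proof}

\subsection{The number of support vectors}

Fix $A,B\ge1$ and let $Q=[-A,A]^d$. For a polynomial $p$, define
\[
G=\{(x,y):\ x\in Q,\ \varrho(x)\le B,\ yp(x)>0\},\qquad \eta=\Prob((X,Y)\notin G).
\]
In this section, the constants $C$ and the meaning of ``$N$ large'' depend only on $d$, $A$ and $B$.

\begin{proposition}\label{prop}
Let $N$ be large and assume $\eta\le1/2$. Let $r$ and $R$ be integers such that
\[
\deg p\le r,\qquad\log N\le r\le R,\qquad\nu(r)>2\eta N+5\log N,\qquad R\log R\ge122\,r\log N .
\]
Then the SVM has at most $25\,\nu(R)$ support vectors with probability at least $1-CN^{-3}$.
\end{proposition}

\begin{proof}
We may assume $\nu(R)\le N$, as otherwise there is nothing to prove. Then $r\le N$. Set
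\[
h=N^{-6},\qquad u(x)=\Big(\frac{e^{2hx_j}-1}{2h}\Big)_{1\le j\le d},\qquad Q'=[-2A,2A]^d,
\]
where $x_j$ denotes here the $j$th coordinate of $x$. For $N$ large, $u$ maps $Q$ into $Q'$, with $|u(x)-x|\le Ch$ and with Jacobian at least $1/2$. We normalize $p$ so that $\sup_{Q'}|p|=1$.

\medskip\noindent\emph{Step 1: good and bad observations.}
Call an observation good if it belongs to $G$, and bad otherwise. The number $n_0$ of bad observations satisfies $\E\,2^{n_0}\le e^{\eta N}$. By Markov's inequality, $n_0<\nu(r)$ with probability at least $1-N^{-3}$.

We condition on the indices and the values of the bad observations, and assume $n_0<\nu(r)$. The good observations are then i.i.d.\ with law $\Prob(\cdot\mid G)$, and their inputs have a density bounded by $2B$. By counting dimensions, we can choose a polynomial $q$ of degree at most $r$, depending on the bad observations only, such that
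\[
q(u(x_i))=0\ \text{ for every bad }i,\qquad\sup\nolimits_{Q'}|q|=1 .
\]

The set of $x\in Q$ at which $p(x)$ and $p(u(x))$ have different signs has volume at most $Crh$. To see this, replace the coordinates of $x$ by those of $u(x)$ one at a time. The sign can change at the $j$th replacement only if the $j$th coordinate is within $Ch$ of a root of a nonzero univariate polynomial of degree at most $r$, which is determined by the other coordinates.

We also apply \eqref{eq:remez} to $p$ and $q$ on $Q'$, with $\epsilon=N^{-4}$. Together, these facts show that with conditional probability at least $1-CN^{-3}$,
\begin{equation}\label{eq:good}
y_i\,p(u(x_i))\ge N^{-4r}\quad\text{and}\quad|q(u(x_i))|\ge N^{-4r}\qquad\text{for every good }i.
\end{equation}
We assume \eqref{eq:good} in Steps 2 and 3, which are deterministic.

\medskip\noindent\emph{Step 2: a test function.}
We claim that for every $t\in Q$ there are real numbers $c_k$, indexed by the $k\in\mathbb N^d$ with $|k|_1\le8r$, such that $\varphi=\sum_kc_kK(t+hk,\cdot)$ satisfies
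\begin{equation}\label{eq:test}
\begin{gathered}
\sum_kc_k=0,\qquad\sum_k|c_k|\le C^rN^{48r},\\
\varphi(x_i)=0\ \text{ for bad }i,\qquad y_i\varphi(x_i)\ge C^{-1}N^{-12r}\ \text{ for good }i.
\end{gathered}
\end{equation}
The first condition will eliminate the offset. To arrange it, define for a polynomial $g$
\[
\Lambda(g)=\int_{\R^d}e^{-|x-t|^2}g(u(x))\,dx .
\]
We have $|u(x)|\le|x|e^{2h|x|}$ and $6rh\le1$. The growth bound of Section \ref{app:tools} therefore gives
\[
|\Lambda(q^2p)|\le C^r\int(1+|x|)^{3r}e^{-|x|^2/2}\,dx\le C^rr^{3r/2}.
\]
Next let $W=[-2\sqrt r,2\sqrt r]^d$, which contains $Q'$ for $N$ large. By \eqref{eq:remez} with $\epsilon=1/(32d)$, the inequalities
\[
|p(u)|\ge(32d)^{-r},\qquad|q(u)|\ge(32d)^{-r},\qquad|u|\ge\sqrt r
\]
hold simultaneously on at least a quarter of $W$. The range of $u$ contains $W$. On the preimage of $W$, the Jacobian of $u$ is at most $2$ and $e^{-|x-t|^2}\ge e^{-Cr}$. Hence
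\[
\Lambda(q^2p^2|u|^{4r})\ge C^{-r}r^{2r}.
\]
Define
\[
\theta=-\frac{\Lambda(q^2p)}{\Lambda(q^2p^2|u|^{4r})},\qquad P=q^2p\,\big(1+\theta p\,|u|^{4r}\big).
\]
The polynomial $P$ has degree at most $8r$, and $\Lambda(P)=0$. On $Q'$ we have $|\theta p||u|^{4r}\le C^rr^{-r/2}$, which is at most $1/2$ for $N$ large because $r\ge\log N$.

Put $\varphi(x)=e^{-|x-t|^2}P(u(x))$. The two conditions on the values of $\varphi$ follow from the choice of $q$ and from \eqref{eq:good}. Since $|P|\le3/2$ on $Q'$, the absolute values of its coefficients sum to at most $C^r$. Expanding the powers of $u(x)$ gives
\[
P(u(x))=\sum_{|k|_1\le8r}b_ke^{2h\langle k,x\rangle},\qquad\sum_k|b_k|\le C^rh^{-8r}=C^rN^{48r}.
\]
Thus $\varphi=\sum_kc_kK(t+hk,\cdot)$ with $c_k=b_ke^{2h\langle k,t\rangle+h^2|k|^2}$, and $|c_k|\le2|b_k|$. Finally, integrating over $\R^d$ gives $\pi^{d/2}\sum_kc_k=\Lambda(P)=0$. This proves \eqref{eq:test}.

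\medskip\noindent\emph{Step 3: the level sets are thin.}
Let $f$ be the SVM and let $a$ be the sum of the $\alpha_i$ over the good observations. If $a=0$, all the support vectors are bad and we are done. Otherwise let
\[
\tau=aN^{-61r},\qquad E_y=\{x\in Q:\ |f(x)-y|\le2\tau\},\quad y=\pm1 .
\]
We show that
\begin{equation}\label{eq:thin}
\vol(E_y)\le\frac1{8BN^2}.
\end{equation}
Apply Lemma \ref{lem:grid} with $s=8r$. Since $\nu(8r)\le8^d\nu(r)\le8^dN$, its threshold is at most $CN^{-3}$. So if \eqref{eq:thin} fails and $N$ is large, $E_y$ contains a grid $\{t+hk:|k|_1\le8r\}$ with $t\in Q$. Take the corresponding function $\varphi$ from Step 2. By \eqref{eq:kkt} and \eqref{eq:test},
\[
C^{-1}N^{-12r}a\le\sum_i\alpha_iy_i\varphi(x_i)=\sum_kc_k\big(f(t+hk)-y\big)\le2\tau\,C^rN^{48r}=2C^rN^{-13r}a .
\]
This is impossible for $N$ large, and \eqref{eq:thin} follows.

\medskip\noindent\emph{Step 4: counting.}
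Write $K(x_i,x)=e^{-|x|^2}e^{-|x_i|^2}e^{2\langle x_i,x\rangle}$ and truncate the series of the last factor at degree $R$. For $x,x_i\in Q$, the resulting error in $K(x_i,x)$ is at most
\[
\frac{(2dA^2)^{R+1}}{(R+1)!}\le R^{-R/2}\le N^{-61r},
\]
where we used $R\ge\log N$ and $N$ large. Let $\mathcal V$ be the space spanned by the constants, the functions $K(x_i,\cdot)$ for bad $i$, and the products of $e^{-|x|^2}$ with polynomials of degree at most $R$. It depends only on the bad observations, and its dimension is $v\le1+n_0+\nu(R)\le2\nu(R)$. By \eqref{eq:kkt}, some $g\in\mathcal V$ satisfies $|f-g|\le\tau$ on $Q$.

Every good support vector has $f(x_i)=y_i$, and so belongs to
\[
T_{g,\tau}=\{(x,y)\in G:\ |g(x)-y|\le\tau\}.
\]
The inputs of this set lie in $E_1\cup E_{-1}$. By \eqref{eq:thin}, its probability under $\Prob(\cdot\mid G)$ is at most $1/(2N^2)$.

Consider the class of all the sets $T_{g,\tau}$ with $g\in\mathcal V$ and $\tau\ge0$. Each is defined within $G$ by two inequalities on functions of $(x,y)$ from a fixed vector space of dimension at most $v+2$. By Sauer's lemma \cite[Chapter 13]{DGL}, the class satisfies the hypothesis of Lemma \ref{lem:vc} with $V=2v+4$. Outside an event of conditional probability $2N^{-V}$, there are therefore fewer than $8v+16$ good support vectors. The total number is then at most $n_0+8v+16\le17\nu(R)+16\le25\nu(R)$.
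\end{proof}

\subsection{Proofs of Theorems \ref{th:cover} and \ref{th:oracle} and of Corollary \ref{cor:minimax}}\label{app:end}

\begin{proof}[Proof of Theorem \ref{th:cover}]
The statement is trivial if $L_d^*=1/2$. Otherwise fix $\bar\eta$ with $L_d^*<\bar\eta<1/2$. By Lusin's theorem, the Bayes classifier is continuous on a compact set of probability arbitrarily close to one. By the Stone--Weierstrass theorem, some polynomial $p$ has the same sign on that set. We can thus fix $p$, $A$ and $B$ such that $\eta\le\bar\eta$.

Let $r$ be the least integer with $\nu(r)>2\bar\eta N+5\log N$, and let $R=123\,dr$. As $N\to\infty$,
\[
\frac{\log r}{\log N}\to\frac1d,\qquad\frac{\nu(R)}N\to2\bar\eta\,(123\,d)^d .
\]
Proposition \ref{prop} therefore applies for all large $N$. By the Borel--Cantelli lemma, $\limsup S_N^{(d)}/N\le\kappa_d\bar\eta$ almost surely. We let $\bar\eta$ decrease to $L_d^*$. The bound on the error follows from \eqref{eq:loo} and Fatou's lemma, since $S_N^{(d)}/N\le1$.
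\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
After rescaling, choose $A$ and $B$ so that the first two conditions in the definition of $G$ hold almost surely. Take $p$ of degree at most $D$ with $\eta\le L_{d,D}+1/N$. The bound is trivial if $N$ is bounded or if $\eta>1/2$. Otherwise let
\[
r=\big\lceil C_1\big(D+(\eta N)^{1/d}\big)\big\rceil,\qquad R=\Big\lceil122\,r\,\frac{\log(N+1)}{\log D}\Big\rceil .
\]
If $C_1$ is large enough in terms of $d$, the hypotheses of Proposition \ref{prop} hold for both sample sizes $N$ and $N+1$. Moreover $\nu(R)\le C(\log N/\log D)^d(D^d+\eta N)$. We conclude by taking expectations and using \eqref{eq:loo}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
By Jackson's theorem, there is a polynomial $p$ of degree at most $D$ with $|g-p|\le CD^{-\beta}$ on $[-1,1]^d$. The margin condition gives $L_{d,D}\le CD^{-\beta\gamma}$. The upper bound is Theorem \ref{th:oracle} with $D=\lceil N^{1/(\beta\gamma+d)}\rceil$.

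The lower bound is the usual hypercube argument. Let $D=\lfloor N^{1/(\beta\gamma+d)}\rfloor$ and divide $[-1,0]^d$ into $D^d$ equal cubes. On each cube, let $g$ be a rescaled smooth bump equal to $\pm D^{-\beta}$ on the concentric cube of half the side. Add a fixed bump supported in $[0,1]^d$ and equal to $1$ on $[1/4,3/4]^d$. Spread the mass $1/N$ uniformly on each small plateau, and the remaining mass on the large one. Take $X=X^{(d)}$.

The density is at most $2^d$, and the H\"older norm of $g$ is bounded in terms of $d$ and $\beta$. Since $D^d/N\le D^{-\beta\gamma}$, we have $\Prob(|g|\le t)\le t^\gamma$ for all $t>0$. Now draw the signs independently and uniformly. A small plateau contains no observation with probability $(1-1/N)^N\ge1/4$, and any rule then errs on it with probability at least $1/2$. The average error is thus at least $D^d/(8N)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:raw}}\label{app:raw}

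By rescaling we take $\sigma=1$. We write $K=K_\infty$ and $\phi(x)=K(x,\cdot)$. Call a sample admissible if no two inputs with opposite labels coincide. The function solving $(P_0)$ is well defined for every admissible sample.

The prediction $f(x)$ is a continuous function of the admissible sample and of $x$. Indeed, suppose that samples with both labels converge to an admissible sample with solution $f$. For every $\epsilon>0$, the function $(1+\epsilon)f$ is eventually feasible. The norms and the offsets of the solutions are therefore bounded, and any weak limit point is feasible and optimal for the limit sample, hence equal to $f$. Since $\phi$ is norm continuous, the predictions converge. The case of a single label is trivial. It follows that
\[
e_N(X,Y)=\Prob\big(Yf_N^{(\infty)}(X)<0\big)\le\E\,Lf_N^{(\infty)}
\]
is lower semicontinuous for convergence in probability of $(X,Y)$, among pairs whose samples are almost surely admissible.

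We first study an auxiliary quadratic problem.

\begin{lemma}\label{lem:all}
Let $\chi,\chi_1,\chi_2,\dots$ be i.i.d.\ bounded random vectors in a separable Hilbert space, with mean $m$. Assume that $\inf_v\E(\langle v,\chi\rangle-1)^2=0$. Let $\rho>0$, and let $\alpha$ minimize
\[
J(\alpha)=\Big\|\sum_{i=1}^n\alpha_i\chi_i-m\Big\|^2+\rho|\alpha|^2\qquad\text{over }\alpha\in[0,\infty)^n .
\]
Then $\Prob\big(\langle\sum_i\alpha_i\chi_i-m,\chi\rangle<0\big)\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By the optimality conditions, the event in question occurs exactly when $\chi$ receives a positive weight in the problem with the $n+1$ vectors $\chi_1,\dots,\chi_n,\chi$. By exchangeability, it is enough to show that the number $s_n$ of positive coordinates of $\alpha$ satisfies $s_n/n\to1$ in probability.

Fix $\epsilon>0$. Let $\Gamma=\E\,\chi\otimes\chi$, and let $\Gamma_n$ and $\bar\chi_n$ be the empirical versions of $\Gamma$ and $m$. Let $\Pi$ be the projection on finitely many eigenvectors of $\Gamma$ with positive eigenvalues, chosen so that $\E\|(I-\Pi)\chi\|^2\le\epsilon$. Put $\tilde\alpha_i=(1+\langle\theta,\chi_i\rangle)/n$, where $\theta$ lies in the range of $\Pi$ and solves $\Pi\Gamma_n\theta=\Pi(m-\bar\chi_n)$.

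With probability tending to one $\theta$ exists, and $\theta=O_P(n^{-1/2})$. Hence $\tilde\alpha\ge0$ with probability tending to one, and $n|\tilde\alpha|^2\to1$ in probability. Moreover,
\[
\sum_i\tilde\alpha_i\chi_i-m=(I-\Pi)(\bar\chi_n-m)+(I-\Pi)\Gamma_n\theta .
\]
The first term has mean square at most $\epsilon/n$. The second is $o_P(n^{-1/2})$, because $(I-\Pi)\Gamma\Pi=0$. As $\epsilon$ is arbitrary, $nJ(\alpha)\le\rho+o_P(1)$. In particular $n|\alpha|^2\le1+o_P(1)$, and $\sum_i\alpha_i\chi_i\to m$ in probability.

Now choose $v$ with $\E(\langle v,\chi\rangle-1)^2\le\epsilon^2$. By the Cauchy--Schwarz inequality and the law of large numbers,
\[
1-\epsilon-o_P(1)\le\sum_i\alpha_i\langle v,\chi_i\rangle\le|\alpha|\Big(\sqrt{s_n}+\Big(\sum_i(\langle v,\chi_i\rangle-1)^2\Big)^{1/2}\Big)\le\sqrt{s_n/n}+\epsilon+o_P(1).
\]
The lemma follows.
\end{proof}

Say that $(U,Y)$ is a $D$-pair if $U$ is bounded, takes its values in $V_D$ and has a density there, and if $Y=\sign\langle U,\Psi_1\rangle$.

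\begin{lemma}\label{lem:step}
Let $(U,Y)$ be a $D$-pair, let $0<\delta<1/2$ and let $N_0\ge1$. On an enlarged probability space, there are $N\ge N_0$, $D'>D$, a $D'$-pair $(U',Y')$ and an event $F$ of probability $\delta$ such that
\begin{enumerate}
\item outside $F$, we have $Y'=Y$, $P_DU'=U$ and $\|U'-U\|\le\delta$;
\item on $F$, we have $\|U'\|\le\delta$;
\item $e_N(U',Y')>1-2\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $s=\delta/4$ and $\rho=1-e^{-2s^2}$, and define
\[
\chi=Y\big(e^{-s^2}\phi(U)-\phi(0)\big),\qquad m=\E\chi,\qquad H=\langle m,\chi\rangle_{\mathcal H}.
\]
The vector $\chi$ satisfies the hypothesis of Lemma \ref{lem:all}. Indeed, $\langle v,\chi\rangle_{\mathcal H}=Y(e^{-s^2}v(U)-v(0))$. Since $Y$ is a function of $U$ and $U\ne0$ almost surely, there are continuous functions $v$ with $v(0)=0$ such that $e^{-s^2}v(U)$ is arbitrarily close to $Y$ in $L^2$. By the universality of the Gaussian kernel \cite{St01}, they can be approximated by elements of $\mathcal H$ uniformly on any ball of $V_D$.

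Let $e=\Psi_{D+1}$, let $\xi$ be uniform on $\{\Psi_{D+2},\dots,\Psi_{D+M+1}\}$, and let $F$ have probability $\delta$. We take $\xi$, $F$ and $(U,Y)$ independent. Put $\bar U=U+s\xi$. For $\epsilon>0$ and $t=\epsilon^2$, define $(U^\epsilon,Y')$ as follows:
\begin{itemize}
\item outside $F$, let $Y'=Y$ and $U^\epsilon=\bar U-\epsilon\,YH\,e^{\|\bar U\|^2}\,e$, a small shift of $\bar U$ along the vector $e$;
\item on $F$, let $Y'$ be an independent uniform sign and $U^\epsilon=Y'te$.
\end{itemize}
We call the observations of the first kind ordinary.

\medskip\noindent\emph{The limit $\epsilon\to0$.} Fix a sample that contains both points $\pm te$ and $n\ge1$ ordinary points $x_i$, and fix an ordinary test point $(x,y)$. Assume that the $n+1$ values of $\xi$ are distinct. Let $\bar x_i,\chi_i,H_i$ and $\bar x,\chi,H$ denote the corresponding values of the variables above. The function
\[
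f^0=\frac{\phi(te)-\phi(-te)}{1-e^{-4t^2}},\qquad\text{that is,}\qquad f^0(z)=\frac{2e^{-\|z\|^2-t^2}\sinh(2t\langle z,e\rangle)}{1-e^{-4t^2}},
\]
satisfies $f^0(\pm te)=\pm1$. As $\epsilon\to0$, we have $\epsilon y_if^0(x_i)\to-H_i$ and $\epsilon yf^0(x)\to-H$.

Write the SVM as $f=f^0+(w+b)/\epsilon$. Then $(w,b)$ minimizes $\|w\|_{\mathcal H}^2+2\epsilon\langle f^0,w\rangle_{\mathcal H}$ subject to
\[
w(te)+b\ge0\ge w(-te)+b,\qquad y_i(w(x_i)+b)\ge\epsilon-\epsilon y_if^0(x_i),\quad i\le n.
\]
The term $\langle f^0,w\rangle_{\mathcal H}$ is nonnegative on the feasible set. It vanishes if $w$ is even in the coordinate along $e$.

Let $\psi_i=y_i(\phi(\bar x_i)-\phi(0))$, and let $w^*$ be the element of minimal norm such that $\langle w^*,\psi_i\rangle_{\mathcal H}\ge H_i$ for all $i$. Since the values of $\xi$ are distinct, a direct computation gives
\[
\langle\psi_i,\psi_j\rangle_{\mathcal H}=\langle\chi_i,\chi_j\rangle_{\mathcal H}+\rho\,\mathbf 1_{\{i=j\}},
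\]
and the same formula holds with the test point as an additional index. The $\psi_i$ are thus linearly independent. By duality, $w^*=\sum_i\alpha_i\psi_i$, where $\alpha$ is the minimizer of Lemma \ref{lem:all}.

We claim that $w\to w^*$ weakly and $b\to-w^*(0)$. Let $\tilde w$ be an element of the span of the $\psi_i$ with $\langle\tilde w,\psi_i\rangle_{\mathcal H}>H_i$ for all $i$. Such elements exist arbitrarily close to $w^*$, and they are even in the coordinate along $e$. The pair $(\tilde w,-\tilde w(te))$ is therefore feasible for small $\epsilon$, with objective $\|\tilde w\|_{\mathcal H}^2$. This gives $\limsup\|w\|_{\mathcal H}\le\|w^*\|_{\mathcal H}$. The first two constraints then force $b+w(0)\to0$. So every weak limit point of $w$ satisfies the constraints that define $w^*$, and hence equals $w^*$. This proves the claim, and we obtain
\[
\epsilon\,yf(x)\longrightarrow y\big(w^*(\bar x)-w^*(0)\big)-H=\Big\langle\sum_i\alpha_i\chi_i-m,\ \chi\Big\rangle_{\mathcal H}.
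\]

\medskip\noindent\emph{Choice of the parameters.} As $N\to\infty$, the number $n$ tends to infinity in probability, and both points $\pm te$ are observed with probability tending to one. The test point is ordinary with probability $1-\delta$. We first choose $N\ge N_0$ large and apply Lemma \ref{lem:all}. We then choose $M$ so large that the values of $\xi$ are distinct with probability close to one. Finally, by Fatou's lemma, we can choose $\epsilon$ so small that $e_N(U^\epsilon,Y')>1-2\delta$ and that the norm bounds in the statement hold with $\delta/2$.

It remains to obtain a density. Let $D'=D+M+1$. Outside $F$, add to $U^\epsilon$ an independent vector uniform on a small cube in the coordinates $D+1,\dots,D'$. On $F$, add $Y'$ times an independent vector uniform on a small cube $(0,\zeta)^{D'}$. The result $(U',Y')$ is a $D'$-pair. By lower semicontinuity, it has the three required properties when the cubes are small enough.
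\end{proof}

\begin{proof}[Proof of Theorem \ref{th:raw}]
Start from $U_1$ uniform on $[-1,1]\Psi_1$ and $Y_1=\sign\langle U_1,\Psi_1\rangle$. Given the $D_k$-pair $(U_k,Y_k)$, apply Lemma \ref{lem:step} with $N_0=k$ and some $\delta_k\le2^{-k-1}$. This yields $N_k$, an event $F_k$ and a $D_{k+1}$-pair $(U_{k+1},Y_{k+1})$.

By lower semicontinuity, there is $\zeta_k>0$ with the following property. Any pair $(X,Y)$ with almost surely admissible samples and with
\[
\Prob\big(Y\ne Y_{k+1}\ \text{or}\ \|X-U_{k+1}\|>\zeta_k\big)\le\zeta_k
\]
satisfies $e_{N_k}(X,Y)>1-2\delta_k$. We choose the later $\delta_j$ so that $\sum_{j>k}\delta_j\le\zeta_k$ for every $k$.

Almost surely, only finitely many of the events $F_k$ occur. Hence $U_k$ converges to a limit $X$, and $Y_k$ is eventually equal to $Y=\sign\langle X,\Psi_1\rangle$, with $\langle X,\Psi_1\rangle\ne0$. The samples of $(X,Y)$ are thus admissible. We have $\|X\|\le2$ and $\|X-P_{D_k}X\|\le\sum_{j\ge k}\delta_j$ for all $k$, so $X$ takes its values in a compact set.

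Outside $\bigcup_{j\ge k}F_j$, we have $P_{D_k}X=U_k$, $Y=Y_k$ and $\|X-U_k\|\le\sum_{j\ge k}\delta_j$. This has two consequences. First, a Lebesgue null set of $V_d$ has probability at most $\sum_{j\ge k}\delta_j$ under the law of $X^{(d)}$ whenever $D_k\ge d$, and hence has probability zero. So $X^{(d)}$ has a density. Second, $e_{N_k}(X,Y)>1-2\delta_k$ for every $k$. Since $N_k\to\infty$ and $\delta_k\to0$, the theorem is proved.
\end{proof}

\end{document}
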